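\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\FV}{a^{FV}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\oa}{\overline\alpha_i}
\newcommand{\ua}{\underline\alpha_i}

\begin{document}
\title[A Short Analysis of the Additive Average Schwarz Method]
{A short analysis of the additive average Schwarz method for the
Crouzeix-Raviart finite volume element discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the GMRES estimates of Loneland,
Marcinkowski and Rahman for the additive average Schwarz method applied to a
Crouzeix-Raviart finite volume element discretization in the plane. The mesh is
quasi-uniform, the subdomains are shape regular (scaled bi-Lipschitz images of a
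square), and the coefficient is Lipschitz on each element, with arbitrary jumps.
For $h<h_0$ the preconditioned operator has norm at most $3$, and its coercivity
constant is at least a multiple of $(h/H)^2$ divided by the contrast in the
subdomain boundary layers. The square can be dropped if the coefficient attains
its infimum over each subdomain in the layer. The proof consists of summation
along chains of triangles and a comparison with two orthogonal projections. The
threshold $h_0$ depends on the coefficient, which we show to be unavoidable, but
not on the size or the number of the subdomains.
\end{abstract}
\maketitle

\section{Introduction}
In this paper we revisit the convergence theory of the additive average Schwarz
method for elliptic problems whose coefficient may jump anywhere relative to the
subdomains. The discretization is the Crouzeix-Raviart finite volume element
(CRFVE) method of \cite{Chatz}. Its matrix is in general non-symmetric, so the
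preconditioned system is solved by GMRES, and one needs an upper bound for the
norm of the preconditioned operator and a lower bound for its symmetric part.

The average coarse space goes back to \cite{BDV}. It was carried over to
Crouzeix-Raviart mortar elements in \cite{RXH}, and studied for coefficients
varying inside the subdomains in \cite{DS}. In \cite{LMR}, Loneland,
Marcinkowski and Rahman treated the CRFVE method. Their main result,
\cite[Theorem 4.7]{LMR}, bounds the two GMRES parameters in terms of $(H/h)^2$
and the contrast of the coefficient in the layers along the subdomain
boundaries. Their proof maps the nonconforming functions to continuous piecewise
quadratics as in \cite{Brenner} and establishes three estimates for this map. It
then applies a Poincar\'e inequality on the subdomain boundary and, for a variant
linear in $H/h$, a trace theorem and a Poincar\'e inequality in the subdomain.
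The later analyses of conforming elements in \cite{MR,YDS} also rely on trace and
Poincar\'e inequalities.

The non-symmetry is handled in \cite{LMR} by the abstract framework of
\cite{MRLV}, which has a separate theorem for each of the two preconditioners.
If $B$ is the constant of the stable splitting, these theorems give a lower bound
of the form $cB^{-1}-Ch$. As noted in \cite[Remark 5.1]{MRLV}, this is useful only
if $B$ grows slowly as $h\to0$. For $B\sim(H/h)^2$ and fixed subdomains it
becomes negative.

The proof given here needs no conforming companion space, no trace or Poincar\'e
inequality, and no abstract Schwarz theorem. Apart from an elementwise comparison
of the two bilinear forms, it has two steps.
\begin{enumerate}
\item The averaging operator is controlled by differences of boundary values, and
we sum these along chains of triangles. Chains that follow the boundary give the
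quadratic estimate. Chains that follow a family of crosses give the linear one.
\item The method has in effect only two subspaces. On each of them the solver is
within $O(h)$ of the orthogonal projection, and completing a square gives the
lower bound $cB^{-1}-Ch^2$, for both preconditioners at once.
\end{enumerate}
For a fixed coefficient the linear estimate gives $B=O(1/h)$, so the term $Ch^2$
is harmless. We thus obtain the theorem, under the hypotheses of
Section~\ref{sect:prelim}, for all $h$ below an explicit threshold $h_0$. This
threshold depends on the coefficient, but no relation between $H$ and $h$ is
required. We state the theorem with a misprint of \cite{LMR} corrected, cf.\
Remark~\ref{rem:misprint}.

The ingredients have well-known precedents. The reduction to boundary values is
that of \cite{BDV,DS,LMR}. Bounding a variance by the length and overlap of
paths is the canonical path method, cf.\ \cite{DiSt}, and \cite{CSZ} for a recent
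use of row and column paths in a Steklov problem. Summation along lines is a
standard route to discrete trace inequalities, cf.\ \cite{EGH}. The second step
combines the proof of Lions' lemma, cf.\ \cite{TW}, with an absorption of cross
terms in the tradition of \cite{CW}, see also \cite[Section 5.2]{GS}. What we
contribute is the choice of chains and the way these devices are put together.

Section~\ref{sect:prelim} describes the problem and its discretization, and
Section~\ref{sect:gmres} recalls the GMRES parameters. The preconditioners are
defined and analyzed in Section~\ref{sect:asm}. Section~\ref{sect:remarks}, which
is not needed for the proof, comments on the form of the statement.

\section{Preliminaries}\label{sect:prelim}
\subsection{The Model Problem}
Let $\Omega\subset\mathbb R^2$ be a bounded polygon and $f\in L^2(\Omega)$. The
equation to be solved is
\[
 -\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega,\qquad
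 u=0\quad\text{on }\partial\Omega .
\]
The coefficient is normalized so that $\alpha\ge1$. It belongs to $W^{1,\infty}$
on each cell $D_j$ of a finite polygonal partition of $\Omega$, and we put
$L=\max_j\|\nabla\alpha\|_{L^\infty(D_j)}$. The jumps between cells are arbitrary.

\subsection{Basic notation}
Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ by closed triangles
$K$ of diameter $h_K\le h$, aligned with the $D_j$. It is quasi-uniform: every
element contains a disc of radius $\rho h$. The midpoint of an edge $e$ is denoted
by $m_e$, and these midpoints are called \emph{nodes}. We write
$|v|_{1,K}^2=\int_K|\nabla v|^2\,dx$.

The subdomains $\Omega_1,\dots,\Omega_N$ are nonoverlapping Lipschitz polygons
whose closures are unions of elements and cover $\overline\Omega$. Let
$H_i=\diam\Omega_i$, and let $h_i$ be the largest diameter of an element of
$\Omega_i$, so that $\rho h\le h_i\le H_i$. As in \cite{LMR}, the subdomains form
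a shape regular coarse mesh. We use this in the following quantitative form: with
$Q=[0,1]^2$, there are bijections $F_i\colon Q\to\overline\Omega_i$, taking
$\partial Q$ onto $\partial\Omega_i$, such that
\begin{equation}\label{eq:shape}
 \Lambda^{-1}H_i|p-q|\le|F_i(p)-F_i(q)|\le\Lambda H_i|p-q|,\qquad p,q\in Q.
\end{equation}
For a triangle, or any convex polygon, containing a disc of radius comparable to
$H_i$, one can take a radial map. The condition also holds for scaled, uniformly
bi-Lipschitz images of finitely many reference polygons without holes.
(Holes are excluded in \cite{LMR} too, where a Poincar\'e inequality on
$\partial\Omega_i$ is used.)

The positive constants $c,C,c_0,C_1,C_2$ depend only on $\rho$ and $\Lambda$. We
use two immediate consequences of quasi-uniformity. First, if $v$ is linear on
$K$, then
\begin{equation}\label{eq:local}
 |v(x)-v(y)|\le h_K|\nabla v|\le C|v|_{1,K},\qquad x,y\in K.
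\end{equation}
Second, by comparing areas, a disc of radius $Ch_i$ meets a bounded number of
elements, and so contains a bounded number of nodes.

\subsection{The CRFVE method}
The space $V_h$ consists of the piecewise linear functions that are continuous
at the interior nodes and vanish at the nodes on $\partial\Omega$. The nodal basis
function of a node $x$ is denoted by $\phi_x$, and $|\phi_x|_{1,K}\le C$. The finite
element form and the energy norm are
\[
 a(u,v)=\sum_{K\in\mathcal T_h}\int_K\alpha\nabla u\cdot\nabla v\,dx,\qquad
 \|u\|_a^2=a(u,u),
\]
and $\|u\|_{a,\Omega_i}^2$ is the part of $a(u,u)$ coming from $\Omega_i$.

Joining an arbitrary interior point of $K$ to the vertices cuts $K$ into three
triangles $K_e$, one for each edge $e$. The control volume $b_e$ of an interior
edge is the union of the two such triangles adjacent to $e$. The CRFVE solution
$u\in V_h$ satisfies $\FV(u,v)=\sum_ev(m_e)\int_{b_e}f\,dx$ for all $v\in V_h$, where
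\begin{equation}\label{eq:fv}
 \FV(u,v)=-\sum_{e}v(m_e)\int_{\partial b_e}\alpha\nabla u\cdot\mathbf n\,ds
 =-\sum_{K}\sum_{e\subset\partial K}v(m_e)
   \int_{\partial K_e\setminus e}\alpha\nabla u\cdot\mathbf n\,ds .
\end{equation}
In the notation of \cite{LMR}, $a(u,v)=a_h^{FE}(u,v)$ and
$\FV(u,v)=a_h^{FV}(u,I_h^*v)$.

The first lemma is \cite[Lemma 2.5]{LMR}. We prove it by the usual freezing of
the coefficient, cf.\ \cite{ELL,LMR}, carried out on a single element.

\begin{lem}\label{lem:forms}
With $\varepsilon=C_1Lh$ we have
$|\FV(u,v)-a(u,v)|\le\varepsilon\|u\|_a\|v\|_a$ for all $u,v\in V_h$.
\end{lem}
\begin{proof}
Let $\alpha_K$ be the mean of $\alpha$ over $K$, and let $\mathbf n_e$ be the outer
normal of $K$ on $e$. By the divergence theorem and the midpoint rule,
\[
 -\sum_{e\subset\partial K}v(m_e)\int_{\partial K_e\setminus e}\mathbf n\,ds
 =\sum_{e\subset\partial K}v(m_e)|e|\,\mathbf n_e
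 =\int_{\partial K}v\,\mathbf n\,ds=|K|\nabla v .
\]
So with $\alpha_K$ in place of $\alpha$, the contribution of $K$ to \eqref{eq:fv} is
$\alpha_K|K|\nabla u\cdot\nabla v$, which is its contribution to $a(u,v)$. Hence
\begin{equation}\label{eq:diff}
 \FV(u,v)-a(u,v)=\sum_K\sum_{\{e,l\}}\bigl(v(m_l)-v(m_e)\bigr)
 \int_{K_e\cap K_l}(\alpha-\alpha_K)\nabla u\cdot\mathbf n_{el}\,ds,
\end{equation}
where $\{e,l\}$ runs over the three pairs of edges of $K$, and the normal
$\mathbf n_{el}$ points from $K_e$ into $K_l$. Each term is at most
$Lh_K^3|\nabla u||\nabla v|\le CLh|u|_{1,K}|v|_{1,K}$ in modulus. The
Cauchy-Schwarz inequality and $\alpha\ge1$ finish the proof.
\end{proof}

\section{The GMRES Method}\label{sect:gmres}
For a linear operator $T$ on $V_h$, put
\[
 c_p=\inf_{u\ne0}\frac{a(Tu,u)}{\|u\|_a^2},\qquad
 C_p=\sup_{u\ne0}\frac{\|Tu\|_a}{\|u\|_a}.
\]
If $c_p>0$, the residuals of GMRES for $Tu=g$, run in the inner product $a$, obey
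$\|r_m\|_a\le(1-c_p^2/C_p^2)^{m/2}\|r_0\|_a$, cf.\ \cite{EES,CW}. This explains
the interest in $c_p$ and $C_p$, and is not used below.

\section{An Additive Average Method}\label{sect:asm}
\subsection{Decomposition of $V_h$}
Let $\mathcal N_i$ be the set of nodes on $\partial\Omega_i$, let $n_i$ be their
number, and let $\hat u_i=n_i^{-1}\sum_{x\in\mathcal N_i}u(x)$. The function
$I_Au\in V_h$ agrees with $u$ on every $\mathcal N_i$, and equals $\hat u_i$ at the
nodes inside $\Omega_i$. The coarse space is $V_0=I_AV_h$. For $i\ge1$, the space
$V_i$ is spanned by the $\phi_x$ with $x$ inside $\Omega_i$. We set
$W=V_1+\dots+V_N$, so that $u-I_Au\in W$ for every $u\in V_h$.

The three methods of \cite{LMR} correspond to the pairs of forms
\[
 (a',a'')=(a,a),\quad(a,\FV),\quad(\FV,\FV)\qquad\text{for }k=1,2,3,
\]
respectively. For $i=0,\dots,N$, the operator $T_i^{(k)}\colon V_h\to V_i$ is given by
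\begin{equation}\label{eq:Ti}
 a'(T_i^{(k)}u,v)=a''(u,v)\qquad\forall v\in V_i,
\end{equation}
and the preconditioned operator is $T_A^{(k)}=T_0^{(k)}+\dots+T_N^{(k)}$. By
Lemma~\ref{lem:forms}, $\FV$ is coercive when $\varepsilon<1$, and then
\eqref{eq:Ti} is uniquely solvable for $k=3$ as well.

The layer $\Omega_i^\delta$ is the union of the elements of $\Omega_i$ that touch
$\partial\Omega_i$. Let $\oa$ and $\ua$ be the essential supremum and infimum of
$\alpha$ on $\Omega_i^\delta$, and let $\alpha_i^{\min}$ be its essential infimum
on all of $\Omega_i$. All our estimates follow from one in terms of
\begin{equation}\label{eq:beta}
 \beta=\max_i\,\min\left\{\frac{\oa}{\ua}\frac{H_i^2}{h_i^2},\;
 \frac{\oa}{\alpha_i^{\min}}\frac{H_i}{h_i}\right\}\ \ge\ 1 .
\end{equation}

\subsection{Analysis}
Fix $u\in V_h$ and a subdomain $\Omega_i$. For $\Gamma\subset\overline\Omega_i$, let
$\mathcal S(\Gamma)$ be the set of elements of $\Omega_i$ that meet $\Gamma$, and put
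$\mathcal E(\Gamma)=\sum_{K\in\mathcal S(\Gamma)}|u|_{1,K}^2$.

\begin{lem}\label{lem:chain}
Let $\Gamma$ be connected and the image under $F_i$ of a union of at most four
unit segments in $Q$. Then $\mathcal S(\Gamma)$ has at most $CH_i/h_i$ elements, and
\[
 |u(x)-u(y)|^2\le C\frac{H_i}{h_i}\,\mathcal E(\Gamma)\qquad
 \text{for all nodes }x,y\in\Gamma .
\]
\end{lem}
\begin{proof}
Cut each segment into $\lceil H_i/h_i\rceil$ equal pieces. The image of a piece
has diameter at most $\Lambda h_i$, so it meets a bounded number of elements. This
proves the first claim.

The finitely many closed sets $K\cap\Gamma$, $K\in\mathcal S(\Gamma)$, cover the
connected set $\Gamma$. Hence $x$ and $y$ are joined by a chain of elements of
$\mathcal S(\Gamma)$ in which neighbors share a point of $\Gamma$. If two neighbors
share only a vertex, insert the elements of $\Omega_i$ lying between them around
that vertex, which also belong to $\mathcal S(\Gamma)$. After deleting loops we have
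a chain of distinct elements in which neighbors share an edge. Since $u$ is
continuous at the midpoints of these edges, \eqref{eq:local} gives
$|u(x)-u(y)|\le C\sum_{K\in\mathcal S(\Gamma)}|u|_{1,K}$. Now apply the
Cauchy-Schwarz inequality.
\end{proof}

Two choices of $\Gamma$ give the two entries of \eqref{eq:beta}.

\begin{lem}\label{lem:stab}
There is $C_2\ge1$ such that $\|I_Au\|_a^2\le C_2\beta\|u\|_a^2$ for all $u\in V_h$.
\end{lem}
\begin{proof}
On $\Omega_i$ we have $I_Au-\hat u_i=\sum_{x\in\mathcal N_i}(u(x)-\hat u_i)\phi_x$.
Within $\Omega_i$, each of these $\phi_x$ is supported on one element of the layer,
and an element carries at most three of them. Therefore
\begin{equation}\label{eq:var}
 \|I_Au\|_{a,\Omega_i}^2\le C\oa\sum_{x\in\mathcal N_i}(u(x)-\hat u_i)^2
 =\frac{C\oa}{2n_i}\sum_{x,y\in\mathcal N_i}(u(x)-u(y))^2 .
\end{equation}

\emph{Along the boundary.} Lemma~\ref{lem:chain} with $\Gamma=\partial\Omega_i$ shows
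that $n_i\le CH_i/h_i$, and bounds every term of the last sum. The elements of
$\mathcal S(\partial\Omega_i)$ make up the layer, so
\begin{equation}\label{eq:quad}
 \|I_Au\|_{a,\Omega_i}^2\le C\oa\,n_i\frac{H_i}{h_i}\,\mathcal E(\partial\Omega_i)
 \le C\frac{\oa}{\ua}\frac{H_i^2}{h_i^2}\|u\|_{a,\Omega_i}^2 .
\end{equation}

\emph{Along crosses.} For $x\in\mathcal N_i$, write $F_i^{-1}(x)$ as $(t_x,s)$ or
$(s,t_x)$ with $s\in\{0,1\}$, and let
\[
 \Gamma_x=F_i\bigl((\{t_x\}\times[0,1])\cup([0,1]\times\{t_x\})\bigr).
\]
The cross $\Gamma_x$ contains $x$, and it meets $\Gamma_y$ at $F_i(t_x,t_y)$.
Lemma~\ref{lem:chain} with $\Gamma=\Gamma_x\cup\Gamma_y$ thus gives
\begin{equation}\label{eq:cross}
 (u(x)-u(y))^2\le C\frac{H_i}{h_i}\bigl(\mathcal E(\Gamma_x)+\mathcal E(\Gamma_y)\bigr).
\end{equation}
An element $K$ of $\Omega_i$ meets $\Gamma_x$ for only a bounded number of $x$. To
see this, fix $(p_1,p_2)\in F_i^{-1}(K)$. If $K$ meets $\Gamma_x$, then
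$|t_x-p_j|\le\Lambda h_i/H_i$ for $j=1$ or $j=2$, by \eqref{eq:shape}. So the node $x$
lies within $\Lambda^2h_i$ of one of the eight points $F_i(p_j,s)$, $F_i(s,p_j)$,
where $j\in\{1,2\}$ and $s\in\{0,1\}$. Inserting \eqref{eq:cross} in \eqref{eq:var}
and using this bounded overlap, we get
\begin{equation}\label{eq:lin}
 \|I_Au\|_{a,\Omega_i}^2\le C\oa\frac{H_i}{h_i}\sum_{x\in\mathcal N_i}\mathcal E(\Gamma_x)
 \le C\frac{\oa}{\alpha_i^{\min}}\frac{H_i}{h_i}\|u\|_{a,\Omega_i}^2 .
\end{equation}
Take the better of \eqref{eq:quad} and \eqref{eq:lin}, and sum over $i$.
\end{proof}

The last lemma is linear algebra, and covers all three methods.

\begin{lem}\label{lem:two}
Let $M=(C_2\beta)^{1/2}$ and $0\le\eta\le1/(20M)$. Suppose that $a'(u,v)$ and $a''(u,v)$
differ from $a(u,v)$ by at most $\eta\|u\|_a\|v\|_a$ for all $u,v\in V_h$. Then
\[
 \|T_A^{(k)}u\|_a\le3\|u\|_a,\qquad
 a(T_A^{(k)}u,u)\ge\frac{\|u\|_a^2}{20M^2}\qquad\forall u\in V_h .
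\]
\end{lem}
\begin{proof}
All the forms are sums over elements, so they vanish on $V_i\times V_j$ for distinct
$i,j\ge1$. Hence $T_A^{(k)}=T_{V_0}+T_W$, where for $X\in\{V_0,W\}$ the function
$T_Xu\in X$ solves $a'(T_Xu,v)=a''(u,v)$ for all $v\in X$. Let $P_X$ be the
$a$-orthogonal projection onto $X$, and let $d=T_Xu-P_Xu\in X$. Since
$a(u,d)=a(P_Xu,d)$,
\[
 (1-\eta)\|d\|_a^2\le a'(d,d)=(a''-a)(u,d)-(a'-a)(P_Xu,d)\le2\eta\|u\|_a\|d\|_a .
\]
As $\eta\le1/20$, we get $\|d\|_a\le3\eta\|u\|_a$, and then
$\|T_A^{(k)}u\|_a\le2(1+3\eta)\|u\|_a\le3\|u\|_a$. Moreover,
\begin{equation}\label{eq:square}
 a(T_Xu,u)=a(P_Xu+d,P_Xu)\ge\tfrac12\|P_Xu\|_a^2-\tfrac12\|d\|_a^2
 \ge\tfrac12\|P_Xu\|_a^2-\tfrac92\eta^2\|u\|_a^2 .
\end{equation}
By Lemma~\ref{lem:stab}, $\|I_Au\|_a\le M\|u\|_a$ and $\|u-I_Au\|_a\le2M\|u\|_a$, so
\[
 \|u\|_a^2=a(P_{V_0}u,I_Au)+a(P_Wu,u-I_Au)
 \le M\bigl(\|P_{V_0}u\|_a+2\|P_Wu\|_a\bigr)\|u\|_a .
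\]
It follows that $\|u\|_a^2\le5M^2(\|P_{V_0}u\|_a^2+\|P_Wu\|_a^2)$. Adding
\eqref{eq:square} for the two spaces gives
\[
 a(T_A^{(k)}u,u)\ge\Bigl(\frac1{10M^2}-9\eta^2\Bigr)\|u\|_a^2
 \ge\frac{\|u\|_a^2}{20M^2}.\qedhere
\]
\end{proof}

We begin with the symmetric problem. The following contains Theorem 4.5 and
Proposition 4.6 of \cite{LMR}.

\begin{thm}\label{thm:sym}
For every $h$ and all $u\in V_h$, we have
$c\beta^{-1}a(u,u)\le a(T_A^{(1)}u,u)\le3\,a(u,u)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:two} with $\eta=0$.
\end{proof}

Next comes the main theorem, \cite[Theorem 4.7]{LMR}.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sect:prelim}, let
\[
 h_0=\frac{c_0}{L^2\,\|\alpha\|_{L^\infty(\Omega)}\diam\Omega}
 \qquad(h_0=\infty\text{ if }L=0).
\]
For $h<h_0$ and $k=2,3$, the operator $T_A^{(k)}$ is well defined, and for all
$u\in V_h$
\begin{align*}
 \|T_A^{(k)}u\|_a&\le3\|u\|_a,\\
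 a(T_A^{(k)}u,u)&\ge c\beta^{-1}a(u,u)
 \ge c\left(\max_i\frac{\oa}{\ua}\frac{H_i^2}{h_i^2}\right)^{-1}a(u,u).
\end{align*}
The constants $c$ and $c_0$ depend only on $\rho$ and $\Lambda$, and not on $\alpha$,
$H_i$, $h_i$ or $N$.
\end{thm}
\begin{proof}
The second entry of \eqref{eq:beta}, with $\alpha\ge1$ and $h_i\ge\rho h$, shows that
$\rho h\beta\le\|\alpha\|_{L^\infty(\Omega)}\diam\Omega$. Therefore
\[
 (\varepsilon M)^2=C_1^2C_2L^2h^2\beta\le C_1^2C_2\rho^{-1}c_0=1/400
\]
for $h<h_0$, if we take $c_0=\rho/(400C_1^2C_2)$. By Lemma~\ref{lem:forms}, we may apply
Lemma~\ref{lem:two} with $\eta=\varepsilon\le1/20$. This gives the claim with
$c=1/(20C_2)$, the last inequality being the first entry of \eqref{eq:beta}.
\end{proof}

The linear variant, \cite[Proposition 4.8]{LMR}, needs no further work.

\begin{prop}\label{prop:lin}
If in addition $\alpha\ge\ua$ in $\Omega_i\setminus\Omega_i^\delta$ for every $i$, then for
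$h<h_0$, $k=2,3$ and $u\in V_h$
\[
 a(T_A^{(k)}u,u)\ge c\left(\max_i\frac{\oa}{\ua}\frac{H_i}{h_i}\right)^{-1}a(u,u).
\]
\end{prop}
\begin{proof}
Now $\alpha_i^{\min}=\ua$. Use the second entry of \eqref{eq:beta} in
Theorem~\ref{thm:main}.
\end{proof}

\section{Remarks on the statement}\label{sect:remarks}
\begin{rmrk}\label{rem:misprint}
In the arXiv version of \cite{LMR}, the factor in the lower bound of Theorem 4.7 is
printed as $c\max_i(\oa/\ua)(H_i/h_i)^{-2}$, and similarly in Proposition 4.8. The
contrast cannot stand in the numerator: for fixed $H_i/h_i$ and large contrast, the
lower bound would exceed the upper bound. The intended factor is the reciprocal of the
splitting constant, as in Theorem 4.5 there and in Theorem~\ref{thm:main} above.
\end{rmrk}

In \cite{LMR} the constants $c$ and $C$ are asserted to be independent of $\alpha$, while
nothing of the kind is asserted of $h_0$. The next remark applies to arbitrarily fine
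meshes, so no single $h_0$ can serve all coefficients with $L\le1$.

\begin{rmrk}
Let $k\in\{2,3\}$. Suppose that $\partial\Omega_1\setminus\partial\Omega$ carries at least
five nodes, and that some element $K_0$ of $\Omega_1$ has exactly one node $m$ on
$\partial\Omega_1$. Then, with the elements as the cells $D_j$, there are $\alpha\ge1$ with
$L\le1$ and $u\in V_h$ such that $a(T_A^{(k)}u,u)<0$.
\end{rmrk}
\begin{proof}
Let $Z=\{v\in V_h:\nabla v=0\text{ on }K_0\}$ and $Y=\{v\in Z:v(m)=\hat v_1\}$. Then $Y$ is a
hyperplane in $Z$, and the splitting $v=I_Av+(v-I_Av)$ shows that
$Y=(V_0\cap Z)\oplus(W\cap Z)$. Take $0\ne w\in Z$ orthogonal to $Y$ in the unweighted form
$\sum_K\int_K\nabla u\cdot\nabla v\,dx$, and an element $K$ on which $\nabla w\ne0$. Changing
$w$ at a node of $\partial\Omega_1\setminus\partial\Omega$ outside $K\cup K_0$, we obtain
$y\in Y$ with $y=w$ on $K$.

Put $\alpha=2+\psi+R\chi_{K_0}$, where $R\ge0$ and $\psi$ is smooth, has mean zero and is
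supported inside $K$. We take $\psi$ so small that $\alpha\ge1$, $L\le1$ and $\varepsilon<1$.
If one of their arguments lies in $Z$, the forms $a$ and $\FV$ do not depend on $R$. Also,
$w$ is $a$-orthogonal to $Y$. Among the three pairs $\{e,l\}$ of edges of $K$, at most one has
$w(m_l)=w(m_e)$. At most one has $\nabla w\cdot\mathbf n_{el}=0$, because no two of the normals
are parallel. By \eqref{eq:diff}, supporting $\psi$ near the midpoint of the segment
$K_e\cap K_l$ of a remaining pair, we can arrange that $\FV(w,y)\ne0$.

Let $u\in Z$, $X\in\{V_0,W\}$ and $R\to\infty$. Since
$(1-\varepsilon)\|T_Xu\|_a\le(1+\varepsilon)\|u\|_a$, the functions $T_Xu$ stay bounded and
their gradients on $K_0$ tend to zero. Hence they converge to the unique $\tau\in X\cap Z$ with
$a'(\tau,v)=\FV(u,v)$ for all $v\in X\cap Z$. Thus $T_A^{(k)}u\to Su$ for a linear map
$S\colon Z\to Y$. If $Sw$ were zero, both its components would vanish, and so would
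$\FV(w,\cdot)$ on $Y$. Therefore $Sw\ne0$. For $u=w-tSw$ with a small fixed $t>0$,
\[
 \lim_{R\to\infty}a(T_A^{(k)}u,u)=a(Su,u)=-t\,a(Su,Sw)=-t\|Sw\|_a^2+O(t^2)<0 .\qedhere
\]
\end{proof}

\end{document}
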